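# Cargo tunnel scheduling: Strong NP-hardness for shuttle capacity two and the dependence on the number of hubs

Claude

*Autonomous unpublished manuscript*

## Abstract

In a cargo tunnel, shuttles leave a depot in given departure slots and carry shipments to hubs along a line. The cargo tunnel scheduling problem assigns shipments to slots, subject to due dates and capacities, so as to minimize the total shuttle occupation time. Sikora, Boysen, and Briskorn proved it strongly NP-hard for unit-size shipments and zero unloading time, using shuttles of capacity three and binding storage limits at the hubs. We keep unit sizes and zero unloading time and strengthen this result. The problem is strongly NP-hard for every fixed shuttle capacity $B\ge2$, even if each hub receives a single shipment, whereas it is polynomially solvable for $B=1$. For instances in which every hub can store all of its shipments, we also determine the dependence on the number $|H|$ of hubs. A dynamic program takes time $B^{|H|}$ up to a polynomial factor, and under the Strong Exponential Time Hypothesis the base cannot be lowered for any fixed $B\ge2$. The same instances admit a polynomial-time approximation scheme, even if $B$ is part of the input.

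**Keywords:** Cargo tunnel; Batch scheduling; Computational complexity; Approximation scheme.

## 1 Introduction

Cargo tunnels are meant to take freight off urban roads. Shuttles start at the edge of the city and drop shipments at small hubs, from which customers are served. A shipper who rents departure slots must decide which shipments travel together, and pays for the time each shuttle is occupied. This decision is the cargo tunnel scheduling problem (CTSP) of Sikora et al. [13].

Deciding feasibility of CTSP is strongly NP-hard once shipments differ in size or unloading takes time. The main complexity result of Sikora et al. concerns the case with neither feature. It states that CTSP is strongly NP-hard with shuttle capacity three, storage capacity one at each hub, consecutive slots, and no limit on the number of shuttles [13, Theorem 3].

Their proof is a reduction from capacitated max-batching [12], in which the storage limits create time windows for the shipments. This route needs both capacity three and the storage limits. Max-batching is a matching problem for capacity two, and it is solved by sorting if all windows have a common point. We show that CTSP remains hard when both simplifications are made at once.

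Call an instance *plain* if shipments have unit size, unloading takes no time, and every hub can store all of its shipments. Let $B$ be the shuttle capacity and $H$ the set of hubs. The contributions are as follows:

- CTSP is strongly NP-hard for every fixed $B\ge2$, even on plain instances with consecutive slots, no shuttle limit, and one shipment per hub (Theorem 1). Storage capacity one suffices for such instances, so this contains [13, Theorem 3]. The capacity threshold is exact unless P = NP: with unit sizes and zero unloading time, the case $B=1$ is polynomial (Proposition 1).
- Plain instances can be solved in time $B^{|H|}$ times a polynomial (Theorem 3). Under the Strong Exponential Time Hypothesis, the base $B$ is optimal for every fixed $B\ge2$. If $B$ is part of the input, plain instances are W[1]-hard with parameter $|H|$ (Theorem 2).
- Plain instances admit a polynomial-time approximation scheme (PTAS), even if $B$ is part of the input (Theorem 4).

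Section 2 discusses earlier work, and Section 3 defines the problem and reformulates it for plain instances. The lower bounds are proved in Section 4. Section 5 presents the algorithms, with the details of the approximation scheme in the appendix. Section 6 concludes.

## 2 Literature review

Three lines of research are relevant: (i) cargo tunnel scheduling, (ii) batching problems, and (iii) techniques for conditional lower bounds.

(i) Boysen et al. [2] coordinate a tunnel with the tours of a delivery person. Boysen et al. [3] consider unit-size shipments without unloading times and minimize the number of shuttles in polynomial time. Sikora et al. [13] introduce the occupation time objective, prove the theorem quoted above, and develop integer programming methods. We know of no stronger complexity result for their problem with unit sizes and zero unloading time.

(ii) Capacitated max-batching asks for a partition of weighted intervals into cliques of bounded size, where each clique costs its largest weight. Nonner [12] proves strong NP-hardness for capacity three and gives a PTAS for constant capacity. Any number of batches may be served simultaneously in that problem. In CTSP each slot offers one shuttle, and our reduction rests on this restriction. Brucker et al. [4] show that meeting deadlines on a batching machine of capacity two is strongly NP-hard. There, a long job delays all later batches, whereas departure times in CTSP are fixed. Online capacitated aggregation on lines and trees is studied by Lu et al. [11].

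(iii) Our reduction borrows two ideas. The first comes from lower bounds for Closest String and Remotest String by Cygan et al. [6] and Abboud et al. [1]. Values are encoded by balanced blocks, so that blocks not involved in a constraint contribute a known amount to a distance. Lemma 3 adapts this to differences modulo $B$. The second, used by Lokshtanov et al. [10], is to repeat all constraints so often that the encoded assignment stays constant during one repetition. The step specific to CTSP is that due dates test the numbers of empty places in the shuttles, while the objective limits how often these numbers can be manipulated.

## 3 Problem description

### 3.1 Problem definition

We use the notation of [13]. The hubs $H=\{1,\dots,|H|\}$ lie at integer distances $0<p_1<\dots<p_{|H|}$ from the depot. An explicitly listed set $I\subseteq\mathbb N$ of departure slots is given. Each slot offers one shuttle of capacity $C^V$, which needs time $T$ per unit of distance and time $P$ per stop. Shipment $s\in S$ has a destination $h_s$, a due date $d_s$, and a size $c_s$.

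Throughout the paper, $P=0$ and $c_s=1$ for all $s$. We write $B=C^V$ and $n=|S|$.

A solution assigns each shipment to a slot. If $s$ is assigned to slot $i$, it arrives at time $i+Tp_{h_s}$ and is stored at its hub up to and including time $d_s$. A solution is feasible if

1. no slot receives more than $B$ shipments,
2. every shipment arrives by its due date,
3. at most $C^I$ slots are used, and
4. hub $h$ never stores more than $C^H_h$ shipments.

A used shuttle is occupied for time $Tp_h$, where $h$ is the farthest hub it serves. CTSP asks for a feasible solution of minimum total occupation time. An instance is plain if each $C_h^H$ is at least the number of shipments for hub $h$, so that condition 4 is void.

### 3.2 Loads, labels, and an example

Consider a plain instance. Let

$$m_s=\min\bigl\{C^I,\ |\{i\in I: i+Tp_{h_s}\le d_s\}|\bigr\},$$

and number the shipments so that $m_1\le\dots\le m_n$. A *load* is a nonempty set of at most $B$ shipments. A partition of $S$ into loads is *timely* if, for each $s$, at most $m_s$ loads meet $\{1,\dots,s\}$.

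**Lemma 1.** *In a plain instance, a partition into loads belongs to a feasible solution if and only if it is timely.*

*Proof.* Move the loads of a feasible solution to the earliest slots, keeping their order. The solution stays feasible, and each shipment $s$ is in one of the first $m_s$ slots. Hence all of $1,\dots,s$ are in the first $m_s$ slots.

Conversely, order the loads of a timely partition by their smallest shipments, and assign the $z$-th load to the $z$-th slot. If $s$ is its smallest shipment, then $z\le m_s\le m_{s'}$ for all its members $s'$. Thus the due dates and the limit $C^I$ are respected. $\square$

To *regroup* some loads, list their union $X$ in increasing order and cut the list into consecutive groups of $B$, the last possibly smaller. Exactly $\lceil |X\cap\{1,\dots,s\}|/B\rceil$ of the new loads meet $\{1,\dots,s\}$, which is the least possible number. Regrouping therefore preserves timeliness and does not increase the number of loads.

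A *labeling* is a map $\lambda:S\to H$ with $\lambda(s)\ge h_s$. The label is the hub up to which the shuttle of $s$ is paid for. Shipment $s$ is *promoted* if $\lambda(s)>h_s$. Let $n_h(s)$ count the shipments among $1,\dots,s$ with label $h$. The labeling is *admissible* if

$$\sum_{h\in H}\lceil n_h(s)/B\rceil\le m_s\qquad\text{for all } s\in S. \tag{1}$$

Its *value* is $T\sum_h p_h\lceil n_h(n)/B\rceil$.

**Lemma 2.** *A plain instance has a feasible solution with occupation time at most $O$ if and only if it has an admissible labeling of value at most $O$.*

*Proof.* Given a feasible solution, label each shipment with the farthest hub of its load. At least $\lceil n_h(s)/B\rceil$ loads with farthest hub $h$ meet $\{1,\dots,s\}$. Lemma 1 gives (1), and the case $s=n$ bounds the value.

Given an admissible labeling, cut the shipments of each label into consecutive groups of $B$. The resulting partition is timely by (1), and its occupation time is at most the value. $\square$

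*Example:* Let $B=2$, $T=1$, $p_1=1$, and $p_2=2$. Shipments 1, 3, 5 go to hub 1, shipments 2, 4, 6 go to hub 2, and $(m_1,\dots,m_6)=(1,1,3,3,3,3)$. Without promotions, (1) fails at $s=2$. Promoting shipment 1 gives the loads $\{1,2\}$, $\{3,5\}$, and $\{4,6\}$, with occupation time 5. This one promotion changes the parities of $n_1(s)$ and $n_2(s)$ for every $s$. Our reduction uses such lasting changes to store information.

## 4 Analysis of computational complexity

The first theorem strengthens [13, Theorem 3].

**Theorem 1.** *For every fixed $B\ge2$, CTSP is strongly NP-hard, even if $I=\{0,\dots,|I|-1\}$, $P=0$, $C^V=B$, $C^I=\infty$, all shipments have unit size, and each hub receives exactly one shipment. This holds for every choice of storage capacities $C_h^H\ge1$.*

The second theorem uses two standard hypotheses on formulas with $\nu$ variables [9]. The Exponential Time Hypothesis (ETH) states that, for some $\eta>0$, 3-SAT cannot be solved in time $2^{\eta\nu}\cdot\mathrm{poly}$. The Strong Exponential Time Hypothesis (SETH) states that, for every $\eta<1$, there is a $q$ such that $q$-SAT cannot be solved in time $2^{\eta\nu}\cdot\mathrm{poly}$. Here and below, poly denotes a polynomial in the input size.

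**Theorem 2.** *Consider plain instances with $I=\{0,\dots,|I|-1\}$, $C^I=\infty$, and $p_h=h$ for all hubs.*

*(a) Fix $B\ge2$ and $0<\varepsilon<1$. Under SETH, the instances with $C^V=B$ cannot be solved in time $(B-\varepsilon)^{|H|}\cdot\mathrm{poly}$.*

*(b) If $C^V$ is part of the input, the problem is W[1]-hard with parameter $|H|$. Under ETH, it cannot be solved in time $g(|H|)\cdot n^{o(|H|)}\cdot\mathrm{poly}$ for any computable function $g$.*

Both proofs pass through the following problem. Let $\mathbb Z_B=\{0,\dots,B-1\}$, and let $\langle x\rangle\in\mathbb Z_B$ be the residue of an integer $x$ modulo $B$.

**MODTESTS:** Given integers $B\ge2$ and $k\ge1$ and a nonempty list of *tests* $(a,\sigma)$, with $a\in\mathbb Z_B^k$ and $\sigma\in\{0,\dots,kB\}$, decide whether some $u\in\mathbb Z_B^k$ passes all tests. The vector $u$ *passes* $(a,\sigma)$ if

$$\sum_{h=1}^k\langle u_h-a_h\rangle\le\sigma .$$

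### 4.1 From constraints to tests

For $f\ge1$, call a word $(x_1,\dots,x_f,y_1,\dots,y_f)\in\mathbb Z_B^{2f}$ *balanced* if $(y_1,\dots,y_f)$ is a rearrangement of $(B-1-x_1,\dots,B-1-x_f)$. Let $U_f$ be the set of balanced words. Since $\langle z\rangle+\langle -1-z\rangle=B-1$ for every integer $z$, each balanced word satisfies

$$\sum_{j=1}^f\langle x_j-t\rangle+\sum_{j=1}^f\langle y_j+t\rangle=f(B-1)\qquad\text{for all }t\in\mathbb Z_B. \tag{2}$$

The words in $\mathbb Z_B^f$ fall into at most $(f+1)^B$ classes under rearrangement, and $|U_f|$ is the sum of the squared class sizes. With the Cauchy–Schwarz inequality, we obtain

$$|U_1|=B\qquad\text{and}\qquad |U_f|\ge B^{2f}/(f+1)^B. \tag{3}$$

A *constraint system* consists of variables over a common finite domain and of constraints. Each constraint lists the allowed value combinations for a nonempty set of variables. We assume that every variable occurs in a constraint.

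**Lemma 3.** *Let $B\ge2$ and $f\ge1$. Consider a constraint system with $v$ variables, a domain of size at most $|U_f|$, and $c$ constraints on at most $q$ variables each. In time polynomial in $v$, $c$, and $B^{fq}$, one can construct an instance of MODTESTS with $k=2fv$ that is a yes-instance if and only if the system is satisfiable.*

*Proof.* Identify the domain values with distinct balanced words. Divide the $k$ coordinates into $v$ blocks of length $2f$, one per variable.

Consider a constraint, and let $Q$ be the set of coordinates in the blocks of its variables. Call $w\in\mathbb Z_B^Q$ *forbidden* unless it encodes a combination allowed by this constraint. For each forbidden $w$ and each $t\in\mathbb Z_B$, create the test with

$$a_h=\begin{cases}\langle w_h+1\rangle&\text{if }h\in Q,\\ t&\text{if }h\notin Q\text{ is in the first half of its block},\\ \langle -t\rangle&\text{if }h\notin Q\text{ is in the second half of its block},\end{cases}$$

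and

$$\sigma=|Q|(B-1)-1+\tfrac12(k-|Q|)(B-1).$$

As $k-|Q|$ is even, $\sigma$ is an integer between $0$ and $kB$. There are at most $cB^{2fq+1}$ tests in total. A coordinate $h\in Q$ contributes $B-1$ to the test if $u_h=w_h$, and at most $B-2$ otherwise.

Suppose that $u$ encodes a satisfying assignment, and take any test. Then $u$ differs from $w$ on $Q$, so the coordinates in $Q$ contribute at most $|Q|(B-1)-1$. By (2), the others contribute exactly $\frac12(k-|Q|)(B-1)$. Hence $u$ passes.

Conversely, suppose that $u$ passes all tests but agrees with a forbidden word $w$ of some constraint. Then, for every $t$, the coordinates outside $Q$ contribute at most $\frac12(k-|Q|)(B-1)-1$ to the test for $w$ and $t$. As $t$ runs through $\mathbb Z_B$, however, the contribution of each such coordinate also runs through $\mathbb Z_B$. Their total therefore has average $\frac12(k-|Q|)(B-1)$, a contradiction.

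Thus $u$ encodes an allowed combination for every constraint. Since each variable occurs in a constraint, $u$ encodes a satisfying assignment. $\square$

### 4.2 From tests to shipments

**Lemma 4.** *Given an instance of MODTESTS with $M$ tests, one can construct, in time polynomial in $B$, $k$, and $M$, an integer $O^*$ and a plain CTSP instance with the following properties.*

*(a) It has $k+1$ hubs, $p_h=h$, $T=1$, $C^V=B$, $C^I=\infty$, and $I=\{0,\dots,|I|-1\}$. All its numbers are polynomially bounded in $B$, $k$, and $M$.*

*(b) It has a feasible solution with occupation time at most $O^*$ if and only if some vector passes all tests.*

*Proof.* Write down the list of tests $Bk^2+1$ times in a row, and append one closing test with $a=0$ and $\sigma=0$. Denote the resulting sequence by $(a^r,\sigma^r)$, $r=1,\dots,R$.

Shipments are created in rounds $r=1,\dots,R$. Each round contains between $B$ and $2B-1$ shipments for each of the $k+1$ hubs. Let $N_h^r$ be the number of shipments for hub $h$ in rounds $1,\dots,r$, and let $N^r=\sum_{h=1}^{k+1}N_h^r$. Choose the numbers in round $r$, first for hubs $1,\dots,k$ and then for hub $k+1$, so that

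$$N_h^r\equiv a_h^r\quad(h=1,\dots,k),\qquad N^r+\sigma^r\equiv0\pmod B. \tag{4}$$

Put $\mu^r=(N^r+\sigma^r)/B$. These integers increase with $r$, because $N^{r+1}-N^r\ge(k+1)B>\sigma^r$.

Set $I=\{0,\dots,\mu^R-1\}$, and give each shipment $s$ of round $r$ the due date $\mu^r-1+h_s$. Then $m_s=\mu^r$, so the shipments are numbered round by round. All storage capacities equal $n$. Finally, let

$$O^*=k^2+\frac1B\sum_{s\in S}h_s.$$

This is an integer, because the closing test makes every $N_h^R$ a multiple of $B$. We have $n\le2B(k+1)R$, and (a) follows.

For a labeling $\lambda$, let $n_h^r$ count the shipments with label $h$ in rounds $1,\dots,r$. It suffices to check (1) at the last shipment of each round. Since $B\lceil x/B\rceil=x+\langle -x\rangle$, the labeling is admissible if and only if

$$\sum_{h=1}^{k+1}\langle -n_h^r\rangle\le\sigma^r\qquad\text{for }r=1,\dots,R. \tag{5}$$

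By Lemma 2, we may prove (b) in terms of labelings.

Assume that $u$ passes all $M$ tests. For each $h\le k$, give label $k+1$ to $u_h$ shipments for hub $h$ in round 1, and to $\langle -u_h\rangle$ shipments for hub $h$ in round $R$. Promote no other shipment.

For $r<R$ and $h\le k$, we have $\langle -n_h^r\rangle=\langle u_h-a_h^r\rangle$. For $r=R$ and $h\le k$, we have $\langle -n_h^R\rangle=0$. In both cases, the first $k$ terms in (5) sum to at most $\sigma^r$, so the whole sum is at most $\sigma^r+B-1$. By (4), the whole sum is congruent to $-N^r\equiv\sigma^r$ modulo $B$. It is therefore at most $\sigma^r$, and the labeling is admissible.

As $\sigma^R=0$, every $n_h^R$ is a multiple of $B$, and the value equals $\frac1B\sum_s\lambda(s)$. At most $kB$ shipments are promoted, each by at most $k$. Hence the value is at most $O^*$.

Now assume that $\lambda$ is admissible with value at most $O^*$. Its value is at least $\frac1B\sum_s\lambda(s)$, so

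$$\sum_{s\in S}(\lambda(s)-h_s)\le Bk^2.$$

At most $Bk^2$ shipments are thus promoted. Consequently, for one of the $Bk^2+1$ copies of the test list, none of the corresponding rounds contains a promoted shipment.

The residues $u_h=\langle N_h^r-n_h^r\rangle$, $h\le k$, are the same for all rounds $r$ of this copy. For these rounds, (4) and (5) give

$$\sum_{h=1}^k\langle u_h-a_h^r\rangle=\sum_{h=1}^k\langle -n_h^r\rangle\le\sigma^r.$$

Hence $u$ passes all $M$ tests. $\square$

These instances are always feasible, since labeling every shipment with $k+1$ is admissible. Moreover, $n=B|I|$, so every feasible solution uses all slots with full shuttles. The difficulty lies entirely in the occupation time.

### 4.3 Proofs of the theorems

*Proof of Theorem 1.* A 3-SAT formula is a constraint system with $q=3$ and domain size $2\le B=|U_1|$. Apply Lemma 3 with $f=1$ and then Lemma 4. This gives an equivalent plain instance with threshold $O^*$, whose size and numbers are polynomially bounded.

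Let $K=n^2+1$. Replace the hubs by giving each shipment $s$ its own hub at position $Kh_s+s$, where $h_s$ is its old destination. Change its due date to $m_s-1+Kh_s+s$. The positions are distinct, and the new instance is plain for any storage capacities of at least one. The numbers $m_s$ are unchanged, so both instances have the same timely partitions.

A load with old occupation time $h$ has a new occupation time between $Kh$ and $Kh+n$. There are at most $n$ loads. A partition with old total $O$ thus has a new total between $KO$ and $KO+n^2$. Since $O$ and $O^*$ are integers, $O\le O^*$ holds if and only if the new total is at most $KO^*+n^2$. All numbers remain polynomially bounded, which proves strong NP-hardness. $\square$

*Proof of Theorem 2.* (a) Suppose that such an algorithm exists. Let $\gamma=\lfloor\log_2|U_f|\rfloor$. By (3),

$$\gamma\ge2f\log_2B-B\log_2(f+1)-1.$$

We can therefore fix $f$, depending only on $B$ and $\varepsilon$, such that

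$$\eta:=\frac{2f\log_2(B-\varepsilon)}{\gamma}<1.$$

Take a $q$-SAT formula with $\nu$ variables. Divide them into $v=\lceil\nu/\gamma\rceil$ groups of $\gamma$ variables, padding the last group if necessary. Regard each group as one variable with $2^\gamma\le|U_f|$ values. Each clause is then a constraint on at most $q$ groups.

For fixed $q$, Lemmas 3 and 4 produce an equivalent CTSP instance in polynomial time. It has

$$|H|=2fv+1\le 2f\nu/\gamma+2f+1$$

hubs. The assumed algorithm thus decides the formula in time $2^{\eta\nu}\cdot\mathrm{poly}$. Since $\eta$ does not depend on $q$, this contradicts SETH.

(b) Deciding whether a graph $G=(V,E)$ has a clique of size $\kappa$ is W[1]-hard with parameter $\kappa$ [7]. Under ETH, it cannot be done in time $g(\kappa)|V|^{o(\kappa)}$ for any computable $g$ [5].

For $2\le\kappa\le|V|$, use $\kappa$ variables with domain $V$, and require each pair to take adjacent values. Apply Lemmas 3 and 4 with $B=|V|$, $f=1$, and $q=2$. The construction takes time polynomial in $|V|$ and yields $2\kappa+1$ hubs. Both assertions follow. $\square$

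## 5 Algorithms

### 5.1 Plain instances

The lower bound of Theorem 2(a) is attained by a dynamic program that records the empty places for each label.

**Theorem 3.** *Once the numbers $m_s$ have been computed and sorted, a plain instance can be solved with $\mathcal O(n\,|H|\,B^{|H|})$ arithmetic operations. The slot set $I$ and the limit $C^I$ may be arbitrary.*

*Proof.* By Lemma 2, we seek an admissible labeling of minimum value. Label the shipments in order. The state after $s$ shipments is the vector $\rho\in\mathbb Z_B^{|H|}$ with $\rho_h=\langle -n_h(s)\rangle$. Condition (1) for $s$ reads

$$s+\sum_{h\in H}\rho_h\le Bm_s,$$

so it depends only on $s$ and $\rho$. States that violate it are discarded.

Start with $s=0$ and $\rho=0$. Giving shipment $s+1$ a label $h\ge h_{s+1}$ replaces $\rho_h$ by $\langle\rho_h-1\rangle$. It increases the value by $Tp_h$ if $\rho_h$ was zero, and by nothing otherwise. An optimal labeling is thus a shortest path through $n$ stages, each with at most $B^{|H|}$ states and at most $|H|$ transitions per state. $\square$

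The objective values in the proof of Theorem 1 are polynomially bounded integers. Plain instances therefore have no fully polynomial-time approximation scheme unless P = NP. A PTAS does exist, as we prove in Appendix A.

**Theorem 4.** *For every fixed $\varepsilon>0$, a polynomial-time algorithm finds, for each feasible plain instance, a feasible solution with occupation time at most $1+\varepsilon$ times the optimum. The capacity $B$, the slot set $I$, and the limit $C^I$ are part of the input.*

### 5.2 Arbitrary storage capacities

The next observation shows that Theorem 1 cannot be extended to $B=1$ or to a fixed number of hubs, unless P = NP.

**Proposition 1.** *With unit sizes, $P=0$, and arbitrary storage capacities, CTSP is polynomially solvable if $B=1$ or if $|H|$ is fixed.*

*Proof.* Fix a hub $h$ with capacity $C$. Number its shipments by nondecreasing due date, and put $\delta_j=d_j-Tp_h$, with $\delta_j=-\infty$ for $j\le0$. When all due dates are met, the stock at time $t$ is the number of arrivals up to $t$ minus the number of due dates before $t$. Swapping two of these shipments that depart out of order thus preserves feasibility and cost. We may assume that they depart in order.

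If $j$ departed at or before $\delta_{j-C}$, shipments $j-C,\dots,j$ would all be stored at time $d_{j-C}$. Hence $j$ departs in the window $(\delta_{j-C},\delta_j]$. Conversely, if all shipments depart in their windows, two shipments whose numbers differ by at least $C$ are never stored together. Due dates and storage limits can therefore be replaced by these windows.

For $B=1$, all feasible solutions use $n$ shuttles and have the same cost. It suffices to check $n\le C^I$ and to match shipments to slots in their windows.

For fixed $|H|$, process the slots in order, recording the number of shuttles used and the number of shipments sent to each hub. There are at most $(n+1)^{|H|+1}$ states per slot. Two consecutive states determine the load of the slot, and hence its feasibility and cost. $\square$

## 6 Conclusions

With unit-size shipments and zero unloading time, CTSP becomes strongly NP-hard as soon as two shipments can share a shuttle. Due dates and the competition for slots suffice, so larger hubs do not remove the difficulty. For plain instances with fixed shuttle capacity $B\ge2$, the running time $B^{|H|}\cdot\mathrm{poly}$ has the best possible base under SETH. Plain instances can also be approximated arbitrarily well in polynomial time.

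Theorems 3 and 4 do not cover binding storage limits. It remains open whether that case has a PTAS, and whether it is fixed-parameter tractable in $|H|$ for $B=2$.

## A Approximation scheme

This appendix proves Theorem 4. We round distances and separate them into bands, using the shifting technique of Hochbaum and Maass [8]. Section A.1 shows that loads with short trips can be completed, at little cost, whenever a load with a much longer trip is started. Section A.2 exploits this by dynamic programming.

Fix a rational $\varepsilon\in(0,1/2]$ and a feasible plain instance. Measure occupation time in units of $T$, and let OPT be the optimum. Put $w_j=(1+\varepsilon)^j$. The *level* $\ell(s)$ of shipment $s$ is the least $j\ge0$ with $w_j\ge p_{h_s}$.

A *plan* is a timely partition in which each load has an integer level that is at least the level of each of its shipments. A load of level $j$ costs $w_j$. Giving each load of an optimal solution the largest level of its shipments yields a plan of cost at most $(1+\varepsilon)\mathrm{OPT}$.

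Let $\Delta$ be the least integer with $(1+\varepsilon)^\Delta\ge3/\varepsilon^2$, and let $W=\lceil\Delta(1+\varepsilon)^\Delta/\varepsilon\rceil$. For an offset $o\in\{-W,\dots,-1\}$, put $\tau_b=o+bW$. For $b\ge1$, *band* $b$ consists of the levels $\tau_{b-1}+1,\dots,\tau_b$. Let $b^*$ be the band containing $\max_s\ell(s)$.

### A.1 Nested plans

A load *starts* at its smallest shipment. It *crosses* $s$ if it contains a shipment smaller than $s$ and a shipment larger than $s$. A plan is *nested* if, whenever a load of band $b$ starts at $s$, no load of level below $\tau_{b-1}$ crosses $s$.

**Lemma 5.** *For some offset, there is a nested plan with levels at most $\tau_{b^*}$ and cost at most $\frac{(1+\varepsilon)^2}{1-\varepsilon}\mathrm{OPT}$.*

*Proof.* Take the plan obtained from an optimal solution. In each band $b$, raise all loads of level below $\tau_{b-1}+\Delta$ to that level, which lies in the same band. A given load is raised for at most $\Delta$ of the $W$ offsets, and its cost grows by a factor of at most $(1+\varepsilon)^\Delta$. For some offset, the total cost therefore grows by a factor of at most $1+\varepsilon$. Fix this offset. Now

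$$\text{every load of band }b\text{ has level at least }\tau_{b-1}+\Delta. \tag{6}$$

For $b=b^*,\dots,1$, we process the current loads of band $b$ one at a time. Let $\Lambda$ be such a load, starting at $s$, and put $\tau=\tau_{b-1}$.

First, for each level $j<\tau$, regroup the loads of level $j$ that cross $s$, keeping their level. This does not increase the cost, and at most one load of each such level still crosses $s$. Let $j_1<\dots<j_g$ be the levels of these remaining loads. If $g=0$, we are done with $\Lambda$.

Otherwise, let $A_i$ be the shipments smaller than $s$ in the crossing load of level $j_i$. Let $Z$ be the shipments larger than $s$ in all $g$ loads. Replace these loads as follows.

1. Start with $X=\emptyset$. For $i=1,\dots,g$, add $A_i$ to $X$. If then $|X|\ge B$, remove the $B$ smallest shipments of $X$ and make them a load of level $j_i$. After each iteration, $|X|<B$.
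2. List $Z$ by nonincreasing level of the former loads. Move shipments from the front of this list to $X$ until $|X|=B$ or the list is empty. Make $X$ a load of level $\tau$.
3. Cut the rest of the list into consecutive groups of $B$, and give the $i$-th group level $j_{g+1-i}$. This level suffices, because at most $(i-1)B$ shipments of $Z$ come from loads of higher level.

Each iteration of step 1 regroups $X$ and $A_i$. Hence, for $s'<s$, the number of loads meeting $\{1,\dots,s'\}$ does not increase. All new loads except at most one are full, so there are at most $g$ of them. For $s'\ge s$, all $g$ old loads met $\{1,\dots,s'\}$. The partition thus stays timely.

No load of level below $\tau$ crosses $s$ any more. Let $s'$ be the start of a previously processed load. No load that we changed crossed $s'$, and each of them crossed $s$. None of their shipments therefore lies beyond $s'$ as seen from $s$, so no new load crosses $s'$.

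Loads in bands $b$ and above are neither changed nor created. New loads have level $\tau$ or a level already in use, so (6) is preserved. The procedure thus terminates with a nested plan.

By (6), the loads created in steps 1 to 3 cost at most

$$w_\tau+2\sum_{j<\tau}w_j\le\frac{3w_\tau}{\varepsilon}\le\varepsilon w_{\tau+\Delta}\le\varepsilon\cdot\operatorname{cost}(\Lambda).$$

Consider the cost of the processed loads plus $1/(1-\varepsilon)$ times the cost of the unprocessed loads. Marking $\Lambda$ as processed lowers this quantity by $\frac{\varepsilon}{1-\varepsilon}\operatorname{cost}(\Lambda)$, and the new loads raise it by no more. The final cost is therefore at most $1/(1-\varepsilon)$ times the cost before processing. $\square$

### A.2 A dynamic programming approach

Fix an offset. For $b=1,\dots,b^*$, we define a directed graph $G_b$ with nodes $(s,z,x)$. Here $s,z\in\{0,\dots,n\}$, and $x$ has entries $x_j\in\{0,\dots,n\}$ for $j=\tau_{b-1},\dots,\tau_b$. The entry $s$ counts handled shipments, $z$ counts started loads, and $x_j$ counts empty places reserved for shipments of level at most $j$.

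Let $e$ be the unit vector with index $\tau_b$. Let $F_b(s,z,y;s',z',y')$ be the length of a shortest path in $G_b$ from $(s,z,ye)$ to $(s',z',y'e)$. Set $F_0(s,z,y;s',z',y')=0$ if $z'=z$ and $y'=y$, and $\infty$ otherwise.

The following arcs leave $(s,z,x)$, provided that they end at a node.

- *Start.* If $s<n$ and $z<m_{s+1}$, increase $z$ by one. For one $j$ in band $b$, increase $x_j$ by at most $B$. The length is $w_j$.
- *Shift.* For one $j$ in band $b$, move one unit from $x_j$ to $x_{j-1}$. The length is zero.
- *Advance.* Choose $s'\ge s$ and $z'\ge z$ with $(s',z')\ne(s,z)$, and choose $y,y'\in\{0,\dots,n\}$ with $y\le x_{\tau_{b-1}}$. Replace $(s,z)$ by $(s',z')$, and add $y'-y$ to $x_{\tau_{b-1}}$. For each $j$ in band $b$, decrease $x_j$ by the number of shipments of level $j$ in $\{s+1,\dots,s'\}$. The length is $F_{b-1}(s,z,y;s',z',y')$.

An advance arc places the shipments of band $b$ itself. It leaves the lower bands to $G_{b-1}$, which receives $y$ empty places and returns $y'$. Put $F^*=\min_zF_{b^*}(0,0,0;n,z,0)$.

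**Lemma 6.** *If $F^*$ is finite, a feasible solution with occupation time at most $F^*$ can be computed in polynomial time.*

*Proof.* Each graph has $(n+1)^{W+3}$ nodes, and $b^*$ is polynomial in the input size. All tables $F_b$ can thus be computed in polynomial time.

Take a path attaining $F^*$ and expand its advance arcs recursively. The sum $s+z$ never decreases and grows strictly along advance arcs. Hence at most $2n$ advance arcs occur per band.

Let each start arc create a load of level $j$. Every unit of $x_j$ can be identified with its own empty place in an already created load of level at least $j$. Start and shift arcs preserve this identification. Advance arcs preserve it by induction on $b$, because the places passed down and returned have index $\tau_{b-1}$ in both graphs.

Each shipment of band $b$ lies in the range of exactly one advance arc of $G_b$ in the expansion. There it takes a place of sufficient level. If the $z$-th load is created at a node with first entry $s$, then $z\le m_{s+1}$, and the load receives only shipments larger than $s$. Sending it in the $z$-th slot is therefore feasible. Empty loads are omitted. $\square$

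**Lemma 7.** *$F^*$ is at most the cost of any nested plan with levels at most $\tau_{b^*}$.*

*Proof.* Write the plan as a list of events. For $s=1,\dots,n$, list the start of the load that starts at $s$, if there is one, and then the *service* of $s$. Call a contiguous part $E$ of this list a *$b$-segment* if

- every load started in $E$ has level at most $\tau_b$, and
- every such load with a shipment served after $E$ has level exactly $\tau_b$.

Let $s$ and $z$ be the numbers of services and starts before $E$. Let $s'$ and $z'$ be these numbers up to the end of $E$. Let $y$ count the shipments of level at most $\tau_b$ that are served in $E$ and whose loads start before $E$. Let $y'$ count the shipments that are served after $E$ and whose loads start in $E$.

We prove by induction on $b$ that $F_b(s,z,y;s',z',y')$ is at most the cost of the loads started in $E$. The whole list is a $b^*$-segment with $y=y'=0$, so this proves the lemma.

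For $b=0$, no load or shipment has level at most $\tau_0<0$. Thus $z'=z$ and $y=y'=0$, and the claim holds.

Let $b\ge1$. Deleting the starts of band-$b$ loads splits the rest of $E$ into maximal nonempty contiguous pieces. We check that each piece $E'$ is a $(b-1)$-segment. A load started in $E'$ has level at most $\tau_{b-1}$. Suppose that it has a shipment served after $E'$. Since its level is below $\tau_b$, this shipment is served in $E$. The piece $E'$ is therefore directly followed by the start of a band-$b$ load, and the former load crosses the first shipment of the latter. By nestedness, its level is exactly $\tau_{b-1}$.

We now follow $E$ and build a path in $G_b$, assigning each unit of $x$ to an unserved shipment. The initial $y$ units have index $\tau_b$ and belong to the shipments counted by $y$. At the start of a band-$b$ load of level $j$, use a start arc that creates one unit of index $j$ for each of its shipments.

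Consider a piece $E'$. Every shipment of level $j\le\tau_b$ that is served in $E'$, and whose load starts before $E'$, owns a unit. Shift that unit down to index $\max\{j,\tau_{b-1}\}$. This covers all band-$b$ shipments served in $E'$, since their loads cannot start in $E'$.

Then use the advance arc with the parameters of the $(b-1)$-segment $E'$. It consumes exactly these units. It returns one unit of index $\tau_{b-1}$ for each unserved shipment whose load starts in $E'$, and such shipments have level at most $\tau_{b-1}$. By induction, the length of the arc is at most the cost of the loads started in $E'$.

At the end, the remaining units belong to the shipments counted by $y'$. Their loads have level $\tau_b$, and their units were never shifted. The path thus ends at $(s',z',y'e)$, and its length is at most the cost of the loads started in $E$. $\square$

*Proof of Theorem 4.* Run the dynamic program for all $W$ offsets and keep the best solution. By Lemmas 5 to 7, its occupation time is at most

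$$\frac{(1+\varepsilon)^2}{1-\varepsilon}\,\mathrm{OPT}\le(1+7\varepsilon)\,\mathrm{OPT}.$$

Since $W$ depends only on $\varepsilon$, the running time is polynomial. Rescaling $\varepsilon$ completes the proof. $\square$
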